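\documentclass[11pt,twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\xx}{{\bf x}}
\newcommand{\yy}{{\bf y}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\XX}{{\mathbb X}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cT}{{\cal T}}
\newcommand{\1}{{\bf 1}}
\newcommand{\bg}{\bar g}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}
\thispagestyle{empty}

\begin{center}
{\LARGE ABC Shadow algorithm: a short proof of the approximation theorem}\\[.3in]
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{quote}
{\footnotesize ABSTRACT: The ABC Shadow algorithm of Stoica, Philippe, Gregori and Mateu~\cite{StoiEtAl17} rests on a theorem that compares an intractable proposal density with the uniform density on a small ball. We derive both parts of this theorem from one remark: the likelihood is nearly the same, in ratio, at the four vertices of a small parallelogram, and this survives averaging. The same remark compares the acceptance probabilities and the transition kernels of the ideal and shadow chains. The resulting bounds imply the original rates with the original constants. For a Gaussian model, the leading constants are reduced from exponential to linear in the sample size.}
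\end{quote}

\section{Introduction}

Suppose that a spatial pattern $\yy$, such as a map of trees or of galaxies, has been recorded, and that we wish to know how strongly its objects interact. A Gibbs model assigns to the pattern a probability density
\begin{equation*}
p(\yy|\theta)=\frac{f(\yy|\theta)}{c(\theta)},
\end{equation*}
where $f$ is explicit and the normalising constant $c(\theta)$ usually is not. The parameter ranges over a compact region $\Theta\subset\RR^r$, with Borel sets $\cT_\Theta$. Given a prior $p(\theta)$ on $\Theta$, inference is based on the posterior $p(\theta|\yy)\propto p(\yy|\theta)p(\theta)$.

The unknown function $c$ prevents a direct use of the Metropolis--Hastings (MH) algorithm. The authors in~\cite{MollEtAl06} removed it from the acceptance ratio by simulating an auxiliary pattern $\xx$. Starting from this idea, the authors in~\cite{StoiEtAl17} built two Markov chains that move by small steps. The \emph{ideal chain} preserves the posterior but cannot be simulated, whereas the \emph{shadow chain} is easy to simulate. Their Theorem~1 states that the proposal mechanisms of the two chains agree as the step size $\Delta$ tends to zero. Their Corollary~1 and Proposition~1 carry this over to the acceptance probabilities and to the $n$-step kernels.

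The purpose of this note is to prove that theorem more simply, together with its rates and its two consequences. Section~2 discusses the original proof and related work. Section~3 defines the chains and states the results, numbered as in~\cite{StoiEtAl17}. Section~4 evaluates the bounds on examples, and Section~5 concludes. The proofs are in the Appendix and rely only on the definitions of Section~3.

\section{Comparing Metropolis--Hastings chains}

\subsection{Original solution: mean value argument}

The ideal proposal is normalised by the integral of $g=p(\xx|\cdot)$ over a ball of diameter $\Delta$. In~\cite{StoiEtAl17}, the integral mean value theorem expresses each such integral through the value of $g$ at an unknown point. The two parts of the theorem are then treated by two separate chains of inequalities, which turn quotients into differences with the help of the global extrema $m=\min g$ and $M=\max g$. In the differentiable case, a further step for each part gives the bounds $C_1\Delta$ and $C_2\Delta$, where
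\begin{equation}
C_1=\frac{\max\|\nabla g\|}{m},\qquad C_2=\frac{M}{m}\,C_1 .
\label{oldConstants}
\end{equation}
The corollary is stated without a separate proof. The kernels are compared by splitting the error into proposal and acceptance terms, for accepted and for rejected moves, which leads to $n(3C_1+2C_2)\Delta$ after $n$ steps. We know of no other proof. The simulated annealing version of the algorithm~\cite{StoiEtAl19} quotes the result from~\cite{StoiEtAl17}.

Our proof shares with that one the use of uniform continuity and, for the rates, of a gradient bound. It needs no integral mean value theorem, no intermediate points and no global extrema. A single comparison, statement~\eqref{four} in the Appendix, gives each part of the theorem in one line. Since the comparison is multiplicative, it passes through the minimum in the MH rule, however large the posterior ratio may be.

\subsection{Related tools: ratio and perturbation bounds}

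Multiplicative control of a density over a small ball is a familiar device in the study of the Metropolis ball walk for log-Lipschitz targets, see for instance~\cite{MathNova07}. The closest viewpoint to ours is that of~\cite{Zane20}. There, an informed proposal is written as a symmetric kernel times a weight, divided by the local average of the weight, as in~\eqref{idealProposal} below. Theorem~3 of that paper compares two such MH kernels on a finite space up to a multiplicative constant. The passage from one step to $n$ steps is the telescoping argument already used in~\cite{StoiEtAl17}. It is standard in the perturbation theory of Markov chains, for which we refer to~\cite{Mitr05,AlquEtAl16}. No result of these papers is used in the proofs.

\section{ABC Shadow algorithm}

\subsection{Ideal chain}

Fix an auxiliary pattern $\xx$ and write
\begin{equation*}
g(\phi)=p(\xx|\phi)=f(\xx|\phi)/c(\phi).
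\end{equation*}
Let $b(\theta,\rho)$ be the closed ball with centre $\theta$ and radius $\rho$, and let $V_\Delta$ be the volume of $b(0,\Delta/2)$. The uniform density on $b(\theta,\Delta/2)$ and the average of $g$ over this ball are
\begin{equation*}
U_\Delta(\theta\to\psi)=\frac{\1_{b(\theta,\Delta/2)}(\psi)}{V_\Delta},
\qquad
\bg(\theta)=\frac{1}{V_\Delta}\int_{b(0,\Delta/2)}g(\theta+z)\,dz .
\end{equation*}
The ideal chain draws its candidate from the density proportional to $g$ on the same ball, namely
\begin{equation}
q_\Delta(\theta\to\psi)=\frac{g(\psi)}{\bg(\theta)}\,U_\Delta(\theta\to\psi).
\label{idealProposal}
\end{equation}
A candidate $\psi\in\Theta$ is accepted with probability
\begin{equation*}
\alpha_i(\theta\to\psi)=\min\left\{1,\,R\,\frac{q_\Delta(\psi\to\theta)}{q_\Delta(\theta\to\psi)}\right\},
\qquad R=\frac{p(\psi|\yy)}{p(\theta|\yy)},
\end{equation*}
with the usual convention $R=\infty$ if $p(\theta|\yy)=0$. Candidates outside $\Theta$ are rejected.

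Two conventions that are implicit in~\cite{StoiEtAl17} need to be spelled out. First, the quotient $q_\Delta(\theta\to\psi)/q_\Delta(\psi\to\theta)$ reads $0/0$ when $\psi\notin b(\theta,\Delta/2)$. As in the original proof, it is considered only for $\psi$ in the ball, where all the indicator functions equal one.

Second, a ball centred in $\Theta$ may leave $\Theta$, and the original proof uses the positivity and the continuity of $g$ on the whole ball. We therefore read the hypotheses on the compact set
\begin{equation*}
D=\bigcup_{\theta\in\Theta}b(\theta,\delta),
\end{equation*}
for some $\delta>0$, however small, and we take $0<\Delta\le\delta$ throughout. If $g$ is given only on $\Theta$, any positive continuous extension will do, and one exists by Tietze's theorem applied to $\log g$. For the rates, $g\in\cC^1(\Theta)$ means as usual that $g$ has a $\cC^1$ extension to a neighbourhood of $\Theta$, and that extension is used. Setting $g=0$ outside $\Theta$ would make the theorem false at the boundary: for $\Theta=A=[0,1]$, $g$ constant on $\Theta$ and $\theta=0$, the integral in part~(i) below would equal $1/2$ for all small $\Delta$.

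\subsection{Shadow chain}

The shadow chain draws its candidate from $U_\Delta(\theta\to\cdot)$. It rejects candidates outside $\Theta$ and accepts the others with probability
\begin{equation*}
\alpha_s(\theta\to\psi)=\min\left\{1,\,R\,\frac{g(\theta)}{g(\psi)}\right\},
\end{equation*}
an expression in which $c(\theta)$ and $c(\psi)$ cancel.

All our bounds involve one number, the largest factor by which $g$ changes along a segment of length at most $\Delta$:
\begin{equation}
K_\Delta=\sup\left\{\frac{g(\phi)}{g(\phi')}\;:\;[\phi,\phi']\subset D,\ \|\phi-\phi'\|\le\Delta\right\}\ \ge\ 1 .
\label{defK}
\end{equation}

\begin{thm}
\label{mainTheorem}
Let $\xx$ be such that $g=p(\xx|\cdot)$ is strictly positive and continuous. Then, for all $\theta\in\Theta$ and $A\in\cT_\Theta$,
\begin{align*}
&(i) && \int_A\left|q_\Delta(\theta\to\psi)-U_\Delta(\theta\to\psi)\right|d\psi\ \le\ K_\Delta-1,\\[1ex]
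&(ii) && \sup_{\psi\in\Theta\cap b(\theta,\Delta/2)}
\left|\frac{q_\Delta(\theta\to\psi)}{q_\Delta(\psi\to\theta)}-\frac{f(\xx|\psi)/c(\psi)}{f(\xx|\theta)/c(\theta)}\right|\ \le\ K_\Delta(K_\Delta-1).
\end{align*}
As $\Delta\to0_+$ we have $K_\Delta\to1$, so both quantities tend to zero uniformly in $\theta$ and $A$. If moreover $g$ is $\cC^1$, then
\begin{equation*}
K_\Delta\le e^{L\Delta},\qquad L=\max_D\|\nabla\log g\|,
\end{equation*}
so both quantities are uniformly $O(\Delta)$.
\end{thm}

The original rates are contained in this statement. With the extrema in~\eqref{oldConstants} taken over $D$, definition~\eqref{defK} gives $K_\Delta-1\le C_1\Delta$ and $K_\Delta\le M/m$. Hence the bounds in (i) and (ii) are at most $C_1\Delta$ and $C_2\Delta$, respectively.

\begin{cor}
\label{acceptance}
Under the hypothesis of Theorem~\ref{mainTheorem}, for all $\theta,\psi\in\Theta$ with $\|\theta-\psi\|\le\Delta/2$,
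\begin{equation*}
|\alpha_i(\theta\to\psi)-\alpha_s(\theta\to\psi)|\le K_\Delta-1 .
\end{equation*}
\end{cor}

Let $a_i=q_\Delta\alpha_i$ and $a_s=U_\Delta\alpha_s$ be the densities of the accepted moves, both zero when $\|\theta-\psi\|>\Delta/2$. The transition kernels of the two chains act on bounded measurable functions $u$ on $\Theta$ by
\begin{equation}
P_j u(\theta)=u(\theta)+\int_\Theta[u(\psi)-u(\theta)]\,a_j(\theta\to\psi)\,d\psi,\qquad j\in\{i,s\}.
\label{kernel}
\end{equation}

\begin{prop}
\label{kernels}
Under the hypothesis of Theorem~\ref{mainTheorem}, for all $n\ge1$, $\theta\in\Theta$ and $A\in\cT_\Theta$,
\begin{equation*}
|P_i^{n}(\theta,A)-P_s^{n}(\theta,A)|\le n(K_\Delta-1).
\end{equation*}
In particular, for each $\epsilon>0$ there is $\Delta_0(\epsilon,n)>0$ such that the left-hand side is less than $\epsilon$ whenever $\Delta\le\Delta_0$. If $g$ is $\cC^1$, one may take any $\Delta_0\in(0,\delta]$ with $L\Delta_0<\log(1+\epsilon/n)$.
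\end{prop}

In the differentiable case this bound is at most $nC_1\Delta$, and thus at most one fifth of $n(3C_1+2C_2)\Delta$.

\section{Applications}

\subsection{Analysis of the bounds: a Gaussian model}

Consider $N$ independent Gaussian observations with unknown mean $\phi$ and unit variance. Take $\Theta=[-1/2,1/2]$, $D=[-1,1]$ and an auxiliary sample $\xx$ with empirical mean zero. Then $g(\phi)\propto\exp(-N\phi^2/2)$, and
\begin{equation*}
L=N,\qquad C_1=\sqrt{N/e}\;e^{N/2},\qquad C_2=\sqrt{N/e}\;e^{N}.
\end{equation*}
For $N=100$ and $\Delta=10^{-4}$, both bounds of Theorem~\ref{mainTheorem} are below $0.011$, while $C_1\Delta$ exceeds $10^{18}$.

The order $\Delta$ cannot be improved. Fix $\theta\ne0$ in the interior of $\Theta$. By Taylor's formula, both $g(\theta+z)$ and $\bg(\theta+z)$ equal $g(\theta)[1-N\theta z+O(\Delta^2)]$, uniformly for $|z|\le\Delta/2$. The left-hand sides of (i), with $A=\Theta$, and of (ii) are therefore $N|\theta|\Delta/4+O(\Delta^2)$ and $N|\theta|\Delta/2+O(\Delta^2)$.

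\subsection{Models for spatial patterns}

The Strauss, Candy and area-interaction processes studied in~\cite{StoiEtAl17} have the form $f(\xx|\phi)=\exp\langle t(\xx),\phi\rangle$. When $c$ is finite on a neighbourhood of $D$, the identity $\nabla\log c(\phi)=\EE_\phi t(\XX)$ for exponential families gives
\begin{equation*}
L=\max_{\phi\in D}\|t(\xx)-\EE_\phi t(\XX)\|,
\end{equation*}
where $\XX$ has density $p(\cdot|\phi)$. The step size in Proposition~\ref{kernels} is then determined by the distance between the statistics of the auxiliary pattern and their expectations.

\section{Conclusion and perspectives}

The approximation theorem of~\cite{StoiEtAl17} and its two consequences all follow from the fact that the four numbers $g(\theta)$, $g(\psi)$, $\bg(\theta)$ and $\bg(\psi)$ agree up to the factor $K_\Delta$. Like the original results, ours concern a fixed auxiliary pattern and a finite number of steps. The long-run law of the algorithm, in which $\xx$ is repeatedly refreshed, is a separate question that is not addressed here.

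\section*{Appendix: proof of the results}

We write $K=K_\Delta$. Note that any number in $[1/K,K]$ is within $K-1$ of $1$.

\subsection*{Proof of Theorem~\ref{mainTheorem}}

Let $\theta,\psi\in\Theta$ with $\|\theta-\psi\|\le\Delta/2$, and let $\|z\|\le\Delta/2$. The parallelogram with vertices $\theta$, $\psi$, $\theta+z$, $\psi+z$ lies in $b(\theta,\Delta)\subset D$ and has diameter at most $\Delta$. So the value of $g$ at any vertex is at most $K$ times its value at any other. Averaging these inequalities over $z$ shows that
\begin{equation}
\text{the ratio of any two of } g(\theta),\ g(\psi),\ \bg(\theta),\ \bg(\psi) \text{ lies in } [1/K,K].
\label{four}
\end{equation}
Therefore, by~\eqref{idealProposal},
\begin{gather*}
\int_A|q_\Delta(\theta\to\psi)-U_\Delta(\theta\to\psi)|\,d\psi
=\int_A\left|\frac{g(\psi)}{\bg(\theta)}-1\right|U_\Delta(\theta\to\psi)\,d\psi\le K-1,\\[1ex]
\left|\frac{q_\Delta(\theta\to\psi)}{q_\Delta(\psi\to\theta)}-\frac{g(\psi)}{g(\theta)}\right|
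=\frac{g(\psi)}{g(\theta)}\left|\frac{\bg(\psi)}{\bg(\theta)}-1\right|\le K(K-1).
\end{gather*}
Finally, $\log K$ is the largest increment of $\log g$ along a segment in $D$ of length at most $\Delta$. It tends to $0$ by uniform continuity, and it is at most $L\Delta$ when $g$ is $\cC^1$.\qed

\subsection*{Proof of Corollary~\ref{acceptance}}

The second entry of the minimum defining $\alpha_i$ is that of $\alpha_s$ multiplied by $\bg(\theta)/\bg(\psi)$. By~\eqref{four}, $\alpha_s/K\le\alpha_i\le K\alpha_s$, and so $|\alpha_i-\alpha_s|\le(K-1)\alpha_s\le K-1$.\qed

\subsection*{Proof of Proposition~\ref{kernels}}

For $\theta,\psi\in\Theta$ with $\|\theta-\psi\|\le\Delta/2$,
\begin{equation*}
a_i=\frac{1}{V_\Delta}\min\left\{\frac{g(\psi)}{\bg(\theta)},\,R\,\frac{g(\theta)}{\bg(\psi)}\right\},
\qquad
a_s=\frac{1}{V_\Delta}\min\left\{1,\,R\,\frac{g(\theta)}{g(\psi)}\right\}.
\end{equation*}
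By~\eqref{four}, corresponding entries differ by a factor in $[1/K,K]$, hence so do the minima. Thus $|a_i-a_s|\le(K-1)a_s\le(K-1)U_\Delta$, and~\eqref{kernel} gives
\begin{equation*}
|(P_i-P_s)u|\le K-1\qquad\text{for every measurable } u:\Theta\to[0,1].
\end{equation*}
Apply this with $u=P_s^{n-1-k}\1_A$ in the telescoping sum
\begin{equation*}
(P_i^n-P_s^n)\1_A=\sum_{k=0}^{n-1}P_i^{k}\,(P_i-P_s)\,P_s^{n-1-k}\1_A .
\end{equation*}
A Markov kernel does not increase the supremum norm, so each of the $n$ terms is at most $K-1$ in absolute value. The statements about $\Delta_0$ follow from $K_\Delta\to1$ and $K_\Delta\le e^{L\Delta}$.\qed

\end{document}
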